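# Sharp orders of convergence for nonsmooth monotone Newton-type iterations at almost every load

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how fast the two-sided Newton-type iteration of Buică and Precup [1] converges for a mapping $F:X\to Z$ of DC-type (a difference of two convex mappings) which need not be differentiable. We consider the equations

$$F(u)+tg=0,\qquad 0\le t\le 1, \tag{1}$$

and ask which order can be guaranteed for almost every load $t$. Under the hypotheses given below, the answer depends only on the cone of $Z$, and in general it is less than two.

Monotone Newton iterations for differentiable convex operators were studied in [11, 14]. For differential equations they are known as quasilinearization, and they have been extended to smooth DC nonlinearities [7]. In [1] the derivative is replaced by slope operators subject only to order inequalities, with the aim of obtaining a nonsmooth version of the method. The convergence theorem of [1] does cover nonsmooth mappings. Its hypotheses for quadratic convergence, however, exclude every corner (see Remark 1).

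For mappings with corners, the closest results belong to the theory of semismooth Newton methods in function spaces. Ulbrich [13] proves local superlinear convergence, and obtains an order greater than one under a bound on the measure of the set where the unknown solution is near a corner. Schiela [12] sharpens these rates. We impose no such condition on the solution.

We assume that the convex parts of $F$ have increasing slopes, that the linearized operators have positive inverses, and that (1) has a unique solution between given lower and upper solutions. We also assume that the cone of $Z$ is regular and that the linearized response to $g$ is interior to the cone of $X$. Let $q(Z)\in[1,\infty]$ be the infimum of the exponents $q\ge1$ for which there is $C$ with

$$\sum_i\|z_i\|^q\le C\Big\|\sum_i z_i\Big\|^q\quad\text{for all finite families } z_i\ge0. \tag{2}$$

This is the lower $q$-estimate of Banach lattice theory [8], written for positive vectors. It holds in $L^q$ and $\ell^q$. We prove the following.

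* If (2) holds, the iteration has order $1+1/q$ for almost every $t$. The order $1+s/q$, $0<s\le1$, can fail only on a set of zero $s$-dimensional Hausdorff measure.
* For every $Z$ with a nontrivial regular cone and every finite $q\in[1,q(Z)]$, there is a convex problem, on a suitable $X$, whose order is at most $1+1/q$ for every $t>0$ and every choice of slopes allowed in [1]. Thus the supremum of the orders that can be guaranteed is exactly $1+1/q(Z)$.
* For $Z=\ell^q$, no method using one evaluation of $F$ and $F'$ per step can guarantee a higher order, even with memory and randomization.
* For $-\Delta u=f(x,u)+t$ in dimension $N\ge3$, with $f$ a difference of Lipschitz convex functions of $u$ and with slope below the first eigenvalue, the order is $1+2/N$ for almost every $t$. This is sharp already for $f=\lambda(u-\psi(x))^+$ with $\psi$ Lipschitz. For $N=1$ the order is two.

To our knowledge these results are new. In the scalar case, the almost everywhere statement comes down to Lebesgue's theorem on monotone functions. Our elliptic example adapts Whitney's construction [15] of a function with an interval of critical values. The bound for all methods uses the idea of a chain that is revealed one link at a time [10]. Jang and Ryu [6] use that idea for smooth contractions, with a mapping that depends on the number of steps, and an order barrier for methods without memory is proved in [2]. Here one mapping has to be hard at all steps and for almost all loads.

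## 2 Main results

Lemma 2.1 bounds the error by the oscillation of an increasing curve in $Z$, and Theorem 2.1 deduces the orders of convergence. Lemma 2.2 builds equations whose corners are reached at prescribed loads. Theorems 2.2 and 2.3 give the lower bounds, for all slopes and for all methods respectively. Theorem 2.4 and Corollary 2.1 treat boundary value problems.

Throughout, $X$ and $Z$ are real Banach spaces ordered by closed cones $X_+$ and $Z_+$. The cone $Z_+$ is *regular*: increasing sequences that are bounded above converge. After an equivalent renorming we may therefore assume that $0\le y\le z$ implies $\|y\|\le\|z\|$ (see [5, Chapter 1]). We fix $g\in Z_+$ and $\alpha_0\le\beta_0$, put $D=[\alpha_0,\beta_0]$, and use the following hypotheses.

**(H1)** $F$ is continuous on $D$, and $F(\beta_0)+g\le0\le F(\alpha_0)$.

**(H2)** $F=F_1-F_2$, and there are bounded linear operators $P_i(u):X\to Z$ such that, for $u\le v$ in $D$, $z\in X_+$ and $i=1,2$,
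$$P_i(u)(v-u)\le F_i(v)-F_i(u)\le P_i(v)(v-u),\qquad P_i(u)z\le P_i(v)z.$$

**(H3)** For $u\le v$ in $D$, the operator $\Gamma(u,v)=P_2(v)-P_1(u)$ is bijective with positive inverse. The vector $e=\Gamma(\alpha_0,\beta_0)^{-1}g$ is interior to $X_+$.

**(H4)** For each $t$, equation (1) has at most one solution in $D$.

The problem is called *convex* if $F_2=0$ and $P_2=0$. We write $|u|=\min\{c\ge0:-ce\le u\le ce\}$. By (H3), $|u|\le C\|u\|$. The $s$-dimensional Hausdorff measure is denoted by $\mathcal H^s$.

A family of linear bijections $A(u,v):X\to Z$ is *admissible* if each $-A(u,v)$ has a positive inverse and

$$A(u,v)(v-u)\le F(v)-F(u),\qquad A(\alpha,\beta)z\le A(u,v)z \tag{3}$$

for $\alpha\le u\le v\le\beta$ in $D$ and $z\ge0$. The iteration of [1] is

$$\begin{aligned}F(\alpha_n)+tg+A(\alpha_n,\beta_n)(\alpha_{n+1}-\alpha_n)&=0,\\ F(\beta_n)+tg+A(\alpha_n,\beta_n)(\beta_{n+1}-\beta_n)&=0.\end{aligned} \tag{4}$$

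By [1, Lemma 2.1 and its proof], under (H1) every solution in $D$ lies in $[\alpha_n,\beta_n]$, and

$$\alpha_n\le\alpha_{n+1}\le\beta_{n+1}\le\beta_n,\qquad F(\beta_n)+tg\le0\le F(\alpha_n)+tg. \tag{5}$$

By (H2) and (H3), $A=-\Gamma$ is admissible. We use this choice unless another is mentioned, and put $w_n=\beta_n-\alpha_n$.

**Lemma 2.1** *Assume (H1)–(H4). For each $t$, both sequences (4) converge to the solution $u_t$ of (1), and*

$$u_t-u_{t'}\ge(t-t')e\qquad(t'\le t). \tag{6}$$

*The curve $\Phi(t)=(P_1(u_t)+P_2(u_t))e$ is increasing. Fix $0<t<1$ and put $\rho_n=|w_n|$ and $\omega_n=\Phi(t+\rho_n)-\Phi(t-\rho_n)$. Then, for all large $n$,*

$$0\le w_{n+1}\le\rho_n\Gamma(u_t,u_t)^{-1}\omega_n,\qquad \|w_{n+1}\|\le C_t\,\rho_n\|\omega_n\|. \tag{7}$$

**Proof.** Write $\Gamma_n=\Gamma(\alpha_n,\beta_n)$. By (3),

$$F(u)-F(v)\le\Gamma_0(v-u)\qquad(u\le v\text{ in }D). \tag{8}$$

Using (5), we get
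$$0\le F(\alpha_n)+tg\le\Gamma_0(\alpha_{n+1}-\alpha_n),\qquad 0\le F(\alpha_n)-F(\beta_0)\le\Gamma_0(\beta_0-\alpha_n).$$
So $(\Gamma_0\alpha_n)$ is increasing and bounded above. It converges, hence so does $(\alpha_n)$, and the first pair of inequalities shows that the limit solves (1). The sequence $(\beta_n)$ is treated in the same way, and the limits agree by (H4).

If $t'\le t$, then $F(u_{t'})+tg\ge0$. The same argument on $[u_{t'},\beta_0]$, together with (H4), gives $u_{t'}\le u_t$. Now (8) yields $(t-t')g\le\Gamma_0(u_t-u_{t'})$, which implies (6). By (H2), $\Phi$ is increasing.

Let $n$ be so large that $\rho_n\le\min\{t,1-t\}$. By (6),
$$u_{t-\rho_n}\le u_t-\rho_ne\le\alpha_n\le\beta_n\le u_t+\rho_ne\le u_{t+\rho_n}.$$
Subtracting the equations (4) gives $\Gamma_nw_{n+1}=\Gamma_nw_n+F(\beta_n)-F(\alpha_n)$. Hence, by (H2),
$$0\le\Gamma_nw_{n+1}\le\sum_{i=1}^2\big(P_i(\beta_n)-P_i(\alpha_n)\big)w_n\le\rho_n\omega_n.$$
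Put $\Gamma_*=\Gamma(u_t,u_t)$. Since $\Gamma_*w_{n+1}\le\Gamma_nw_{n+1}$, the first part of (7) follows. In particular $\rho_{n+1}\le C_t\rho_n\|\omega_n\|$. Finally,
$$0\le\Gamma_0w_{n+1}=\Gamma_nw_{n+1}+(\Gamma_0-\Gamma_n)w_{n+1}\le\rho_n\omega_n+\rho_{n+1}(\Gamma_0-\Gamma_*)e.$$
Taking norms gives the second part. □

**Theorem 2.1** *Assume (H1)–(H4).*

*(a) For all but countably many $t$, we have $\|w_{n+1}\|=o(\|w_n\|)$.*

*(b) If (2) holds and $0<s\le1$, then*
$$\|w_{n+1}\|=O\big(\|w_n\|^{1+s/q}\big)$$
*for all $t$ outside an $\mathcal H^s$-null set. In particular, the order is at least $1+1/q$ for almost every $t$.*

**Proof.** By regularity, $\Phi$ has one-sided limits everywhere, so it has only countably many discontinuities. Thus (a) follows from (7).

For (b) it is enough to prove that every increasing curve $\Phi$ in a space with (2) satisfies

$$\|\Phi(t+\rho)-\Phi(t-\rho)\|=O(\rho^{s/q})\qquad(\rho\to0) \tag{9}$$

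outside an $\mathcal H^s$-null set. Let $E\subset(0,1)$ be the set where (9) fails, and let $R>0$. Each $t\in E$ is the centre of an interval $[t-\rho,t+\rho]\subset[0,1]$ with $\rho<1/R$ and $\|\Phi(t+\rho)-\Phi(t-\rho)\|^q>R\rho^s$. By Vitali's covering lemma, there is a countable disjoint subfamily, with radii $r_i$, whose fivefold enlargements cover $E$. Any finite sum of the corresponding increments of $\Phi$ is at most $\Phi(1)-\Phi(0)$. So (2) gives
$$\sum_i(10r_i)^s\le10\,C\,\|\Phi(1)-\Phi(0)\|^q/R.$$
Letting $R\to\infty$, we obtain $\mathcal H^s(E)=0$. □

**Remark 1.** In [1, Theorem 2.2], the difference $F(v)-F(u)$ lies between $A(u,v)(v-u)$ and $B(v,u)(v-u)$. Condition (17) of that paper puts both vectors within $c\|v-u\|^2$ of $A(u,u)(v-u)$. Hence
$$\|F(v)-F(u)-A(u,u)(v-u)\|\le c'\|v-u\|^2$$
uniformly for $u\le v$. This excludes a corner such as that of $u^+$.

**Remark 2.** The interior point in (H3) cannot be dispensed with. Let $X=Z=L^2((0,1)^2)$, $g=1$, $\alpha_0=0$, $\beta_0=2$, and
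$$F(u)(x,y)=-u(x,y)+\tfrac12h_y(u(x,y)-x),\qquad h_y(v)=\int_0^v\min\{1,r^+/y\}\,dr.$$
All the other hypotheses hold, with $F_2=0$ and $P_1$ the Gâteaux derivative.

Let $t<1$. Where $x>t$, we have $u_t=t$ and $\beta_{n+1}-t=\frac12h_y(\beta_n-x)$. Since $h_y(v)\ge v-y$, induction gives $\beta_n-t\ge2^{-n}-(x-t+y)$ there. Thus $\|\beta_n-u_t\|\ge c\,4^{-n}$, and the convergence is not superlinear. As $F$ is continuous, convex and Gâteaux differentiable, the superlinear assertion of [1, Corollary 2.1] also needs an additional hypothesis.

We turn to lower bounds. For $\kappa>1$, we say that a sequence $(x_n)$ has *order at most $\kappa$* if

$$\|x_n-u_t\|\ge\exp(-C\kappa^n) \tag{10}$$

for some $C$ and all $n$. This rules out every Q-order and R-order above $\kappa$. We shall use the fact that nonnegative numbers with $b_{k+1}\le\kappa b_k+O(k+1)$ satisfy $b_k=O(\kappa^k)$.

Let $\Sigma$ be a countable set or a domain in $\mathbb R^N$. Let $\mathcal B$ be the space of bounded Borel functions on $\Sigma$, with the supremum norm and the pointwise order.

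**Lemma 2.2** *Let $L:X\to Z$ be an isomorphism with positive inverse such that $e_0=L^{-1}g$ is interior to $X_+$. Let $J:X\to\mathcal B$ and $S:\mathcal B\to Z$ be bounded positive linear operators such that $G=JL^{-1}S$ has norm at most $1/3$. For every Borel function $\tau:\Sigma\to[0,1]$ there is $\psi\in\mathcal B$ for which*

$$F(u)=-Lu+S(Ju-\psi)^+ \tag{11}$$

*defines a convex problem satisfying (H1)–(H4), with $\alpha_0=0$ and a suitable $\beta_0$, and $\psi(x)=(Ju_{\tau(x)})(x)$ on $\Sigma$.*

*Put $\Lambda=3\|Je_0\|$. For every $t$ and every admissible $A$, the functions $\varepsilon_n=J(u_t-\alpha_n)$ satisfy*

$$\varepsilon_0\ge tJe_0,\qquad\varepsilon_{n+1}\ge G\big((t-\tau)\,Je_0\,\mathbf 1_{\{\tau\le t,\ \Lambda(t-\tau)\le\varepsilon_n\}}\big). \tag{12}$$

**Proof.** For $\psi\ge0$, the contraction principle gives a unique solution $y_t^\psi\in\mathcal B$ of $y=tJe_0+G(y-\psi)^+$. It is nonnegative, and

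$$\|y_t^\psi-y_{t'}^{\psi'}\|\le\tfrac12\Lambda|t-t'|+\tfrac12\|\psi-\psi'\|. \tag{13}$$

The function $x\mapsto y^\psi_{\tau(x)}(x)$ is Borel, as one sees by approximating $\tau$ uniformly by simple functions. By (13), the map sending $\psi$ to this function is a contraction of the positive cone of $\mathcal B$. Let $\psi$ be its fixed point.

The only solution of (1) in $X$ is $u_t=te_0+L^{-1}S(y_t^\psi-\psi)^+$, and $Ju_t=y_t^\psi$. Thus (H4) holds, and (H1) holds with $\alpha_0=0$ and $\beta_0=u_1$. Let $\chi_u$ denote multiplication by the indicator of $\{Ju\ge\psi\}$. Then (H2) holds with $P_1(u)=-L+S\chi_uJ$. Moreover,
$$\Gamma(u,v)^{-1}=L^{-1}+L^{-1}S\chi_u\sum_{j\ge0}(G\chi_u)^jJL^{-1}.$$
This operator is positive and $e\ge e_0$, which proves (H3).

The first inequality in (12) is clear. Let $A$ be admissible and put $\mu=(\alpha_n+\alpha_{n+1})/2$. By (3),
$$A(\alpha_n,\beta_n)(\alpha_{n+1}-\alpha_n)\le2A(\alpha_n,\mu)(\mu-\alpha_n)\le2F(\mu)-2F(\alpha_n).$$
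With (4), this gives $2F(\mu)-F(\alpha_n)-F(u_t)\ge0$. Setting $v=Ju_t-\psi$, we can write the last inequality as
$$L(u_t-\alpha_{n+1})\ge S\big[v^++(v-\varepsilon_n)^+-(2v-\varepsilon_n-\varepsilon_{n+1})^+\big].$$
Since $\varepsilon_{n+1}\ge0$, the bracket is nonnegative everywhere. It equals $v$ wherever $0\le2v\le\varepsilon_n$. At points where $\tau\le t$, relations (6) and (13) give
$$(t-\tau)Je_0\le v\le\tfrac12\Lambda(t-\tau).$$
Applying $JL^{-1}$ now proves (12). □

We shall use Lemma 2.2 twice, with the following tree of intervals. Given $0<s\le1$ and integers $m_k\ge2$, put $M_0=1$, $M_k=m_1\cdots m_k$ and $r_k=M_k^{-1/s}$. The root, of level $0$, is $[0,1]$. An interval $I=[a_I,a_I+r_k]$ of level $k$ has $m_{k+1}$ children of length $r_{k+1}$, with left endpoints $a_I+jr_k/m_{k+1}$, $0\le j<m_{k+1}$. The parent of $I$ is denoted by $I'$, the root being its own parent.

Let $E_s$ be the set of points that belong to an interval of every level. Then $E_1=[0,1]$. Give mass $1/M_k=r_k^s$ to each interval of level $k$. Any interval of length $\rho\in[r_{k+1},r_k]$ then has mass at most
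$$3(2+\rho m_{k+1}/r_k)r_{k+1}^s\le9\rho^s.$$
So $\mathcal H^s(E_s)>0$ by the mass distribution principle [3].

For $I$ of level $k$, put $\tau_I=(a_I-r_k)^+$. Each $t\in E_s$ lies in all the intervals of some branch $I_0\supset I_1\supset\cdots$, and

$$r_k\le t-\tau_{I_k}\le2r_k\qquad\text{whenever }2r_k\le t. \tag{14}$$

**Theorem 2.2** *Let $Z$ have a regular cone $Z_+\ne\{0\}$. Let $1\le q\le q(Z)$, $q<\infty$, and $0<s\le1$. There are a space $X$, a convex problem satisfying (H1)–(H4), and a set $E\subset(0,1]$ with $\mathcal H^s(E)>0$, such that $(\alpha_n)$ has order at most $1+s/q$ for every $t\in E$ and every admissible $A$. If $s=1$, then $E=(0,1]$.*

**Proof.** We begin with a multiplicativity argument familiar from the theory of cotype [9]. Let
$$\sigma(m)=\inf\{\|z_1+\dots+z_m\|:\ z_i\ge0,\ \|z_i\|\ge1\}.$$
Then $\sigma$ is nondecreasing, $\sigma(m)\le m$, and grouping terms gives $\sigma(mn)\ge\sigma(m)\sigma(n)$. We claim that $\sigma(m)\le m^{1/q}$ for all $m$.

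Otherwise $\sigma(m)=m^{1/q_0}$ for some $m\ge2$ and $1\le q_0<q$, and so $\sigma(j)\ge(j/m)^{1/q_0}$ for all $j$. Positive vectors arranged by decreasing norm then satisfy $\|z_j\|\le(m/j)^{1/q_0}\|\sum z_i\|$. Thus (2) holds for every exponent above $q_0$, contradicting $q\le q(Z)$.

Next we define $X$. The function $d(u)=\operatorname{dist}(u,Z_+)$ is sublinear, and $d(-z)=\|z\|$ for $z\ge0$. By the Hahn–Banach theorem, for each $z\ge0$ there is a linear functional $\varphi_z\ge-d$ with $\varphi_z(z)=\|z\|$. It is positive and has norm at most one. Fix $g\ge0$ of norm one, and let $X$ be the space $Z$ with the cone

$$X_+=\{u:\ d(u)\le\varphi_g(u)\}. \tag{15}$$

This cone is closed, contains $Z_+$, and has $g$ as an interior point. If $\pm u\in X_+$, then $\varphi_g(u)=0$, so $\pm u\in Z_+$ and $u=0$. Let $L$ be the identity.

Define the tree recursively by
$$c_k=2^{-k-6}M_k^{-1/q},\qquad m_{k+1}=\lceil(12/c_k)^s\rceil.$$
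Then $12r_{k+1}\le c_kr_k$ and $\log M_{k+1}\le(1+s/q)\log M_k+O(k+1)$. By the claim, we can attach to the intervals of level $k$ vectors $z_I\ge0$ with $\|z_I\|\ge1$ whose sum has norm at most $2M_k^{1/q}$. Let $\Sigma$ be the tree, let $\tau(I)=\tau_I$, and put
$$(Ju)(I)=\varphi_g(u)+\varphi_{z_{I'}}(u),\qquad Sy=\sum_{k\ge0}c_k\sum_{I\text{ of level }k}y(I)z_I.$$
Both operators are positive, $\|J\|\le2$, $\|S\|\le1/8$ and $1\le Jg\le2$. So Lemma 2.2 applies, with $\Lambda\le6$.

Let $t\in E=E_s\setminus\{0\}$, and choose $k_0$ with $12r_{k_0}\le t$. Then $\varepsilon_0(I_{k_0})\ge12r_{k_0}$. If $k\ge k_0$ and $\varepsilon_n(I_k)\ge12r_k$, then (12) and (14) give
$$\varepsilon_{n+1}(I_{k+1})\ge c_kr_k\,\varphi_{z_{I_k}}(z_{I_k})\ge12r_{k+1}.$$
By induction, $\|u_t-\alpha_n\|\ge6r_{k_0+n}$ for all $n$. Since $\log(1/r_k)=O((1+s/q)^k)$, this proves (10). □

The lower bound does not depend on the form of the scheme (4), at least in $\ell^q$. By a *method* we mean a sequence of Borel rules producing points $x_1,x_2,\ldots\in X$, where $x_n$ depends on $t$, on a random seed independent of $F$, and on $F(x_j)$ and $F'(x_j)$ for all $j<n$. No monotonicity is required. For a differentiable convex problem, $(\alpha_n)$ is produced by such a method.

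**Theorem 2.3** *Let $1\le q<\infty$ and $Z=\ell^q$. There are a cone in $X=\ell^q$, fixed vectors $g,\alpha_0,\beta_0$, and a random $C^1$ mapping $F:X\to Z$ with the following properties. Every realization is a convex problem satisfying (H1)–(H4) with $P_1=F'$. For every method, with probability one, $(x_n)$ has order at most $1+1/q$ for almost every $t$.*

**Proof.** We first construct $F$, using a different tree. Put $r_1=1$ and $c_k=4^{-k-1}r_k^{1/q}$, where $r_{k+1}$ is the largest power of $1/2$ not exceeding $2^{-9k-4}r_k^{1+1/q}$. Then $\log(1/r_k)=O((1+1/q)^k)$.

Each node $I$ of level $k\ge1$ carries a *window* $[a_I,a_I+r_k)$. The root has level $1$ and window $[0,1)$. The windows of the children of $I$ partition $[a_I,a_I+2r_k)$, so there are $2^{k-1}/r_k$ nodes of level $k$. Divide the window of each such node into $2^k$ *cells* $Q=[a_Q,a_Q+2^{-k}r_k)$. Cells of different nodes are regarded as different. Attach to the cells independent random variables $\xi_Q$, uniform on $[-1,1]$.

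Let $b(v)=v^2(1-v)^2/2$ on $[0,1]$ and $b=0$ elsewhere. For $I$ of level $k$, put
$$h_I(v)=\int_{-\infty}^v\min\Big\{1,\frac{(r-a_I)^+}{r_k}\Big\}\,dr+4^{-k}r_k\sum_{Q\text{ cell of }I}\xi_Q\,b\Big(\frac{v-a_Q}{2^{-k}r_k}\Big).$$
Since $|b''|\le1$, the function $h_I$ is convex and $C^1$. It vanishes for $v\le a_I$, and $0\le h_I'\le1$.

Index the coordinates of $\ell^q$ by $0$ and by the nodes, with unit vectors $g$ and $z_I$. Use the cone (15), that is, $X_+=\{u:\|u^-\|\le u(0)\}$. If $I$ has level $k$ and $I^j$ is its ancestor of level $j$, put
$$J_I(u)=u(0)+\sum_{1\le j<k}2^{-j}u(I^j).$$
This functional is positive on $X_+$ and has norm at most $2$. Define
$$F(u)=-u+T(u),\qquad T(u)=\sum_{k\ge1}c_k\sum_{I\text{ of level }k}h_I(J_I(u))\,z_I.$$

The vector $\zeta=\sum_kc_k\sum_Iz_I$ has norm at most $\sum_k2^{-k-3}=1/8$. Hence $T$ is $C^1$ with $\|T'\|\le1/4$, which gives (H4). Convexity of the $h_I$ gives (H2). Since $T'(u)X_+\subset Z_+\subset X_+$, the Neumann series gives (H3) with $e\ge g$. Finally, (H1) holds with $\alpha_0=0$ and $\beta_0=g+3\zeta$, because $T(0)=0$ and $T(\beta_0)\le3\zeta$.

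The solution $u_t$ selects a branch of the tree. Let $I_1$ be the root and $v_1=t$. Put
$$v_{k+1}=v_k+2^{-k}c_kh_{I_k}(v_k)\in[a_{I_k},a_{I_k}+2r_k),$$
and let $I_{k+1}$ be the child of $I_k$ whose window contains $v_{k+1}$. Then $v_k=J_{I_k}(u_t)$. Let $Q_k$ be the cell of $I_k$ containing $v_k$.

Call $k$ *good* if $v_k$ is at distance at least $8^{-k}r_k$ from both ends of $Q_k$. By (6), each function $t\mapsto J_I(u_t)$ has difference quotients at least $1$. So, for every realization, the loads for which $k$ is not good have measure at most

$$(2^{k-1}/r_k)\cdot2^k\cdot2\cdot8^{-k}r_k=2^{-k}. \tag{16}$$

Say that $x$ *touches* a cell $Q$ of $I$ if $J_I(x)\in Q$. A point touches at most one cell of each node, and $F(x)$ and $F'(x)$ depend only on the variables of the touched cells. Let $\nu_k\le\infty$ be the first $n$ for which $x_n$ touches $Q_k$. We claim that, for each $t\in(0,1)$,

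$$\mathbb P\big(k\text{ is good and }\nu_{k+1}\le\min\{\nu_k,k\}\big)\le3k\,2^{-k-1}. \tag{17}$$

Condition on the seed and on the variables of levels below $k$. These determine $v_k$ and $Q_k$. Then condition on all remaining variables except $\xi_{Q_k}$. If $k$ is good, the value of $b$ that multiplies $\xi_{Q_k}$ in $h_{I_k}(v_k)$ is at least $16^{-k}/8$. Hence $v_{k+1}$ is uniform on an interval $U$ of length
$$|U|\ge2\cdot2^{-k}c_k\cdot4^{-k}r_k\cdot16^{-k}/8\ge r_{k+1}.$$

Run the method with $\xi_{Q_k}$ replaced by $0$. The points of this run are fixed under our conditioning, and they agree with the true ones up to and including index $\nu_k$. So, on the event in (17), $v_{k+1}$ lies in a cell of a child of $I_k$ that is touched by one of the first $k$ fixed points. These cells fill at most the fraction $k2^{-k-1}$ of each child's window, and $U$ meets at most $3|U|/r_{k+1}$ such windows. This proves (17).

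Apply the Borel–Cantelli lemma to (16) and (17), and then Fubini's theorem. With probability one, for almost every $t$, there is $k_0\ge1$ such that every $k\ge k_0$ is good and satisfies $\nu_{k+1}>\min\{\nu_k,k\}$. By induction, $\nu_k>k-k_0$. So $x_n$ does not touch $Q_k$ for $k=k_0+n$, and
$$2\|x_n-u_t\|\ge|J_{I_k}(x_n)-v_k|\ge8^{-k}r_k.$$
This is (10) with $\kappa=1+1/q$. □

Finally, let $\Omega\subset\mathbb R^N$ be a bounded smooth domain with first Dirichlet eigenvalue $\lambda_1$, and consider

$$-\Delta u=f(x,u)+t\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{18}$$

We write $\partial$ for the right derivative with respect to $u$ and assume the following.

**(F)** $f=f_1-f_2$, where each $f_i$ is measurable in $x$, and is convex and Lipschitz in $u\in\mathbb R$, uniformly in $x$. The functions $f_i(\cdot,0)$ are bounded, and $\partial f\le\lambda$ for some $\lambda\in[0,\lambda_1)$.

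Take $N<p<\infty$, $X=W^{2,p}\cap W_0^{1,p}$, $Z=L^p$ and $g=1$. Put $F_1(u)=\Delta u+f_1(\cdot,u)$ and $F_2(u)=f_2(\cdot,u)$, with $P_1(u)=\Delta+\partial f_1(\cdot,u)$ and $P_2(u)=\partial f_2(\cdot,u)$. Then $\Gamma(u,v)=-\Delta-a$ with a bounded coefficient $a\le\lambda$.

Hypothesis (H2) follows from convexity. Hypotheses (H3) and (H4) follow from the $L^p$ theory, the maximum principle, Hopf's lemma and the embedding $X\subset C^1(\overline\Omega)$. The function $e$ is comparable to $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, so the norm $|w|$ is equivalent to $\|w/\delta\|_\infty$.

**Theorem 2.4** *Let $N\ge3$ and $0<s\le1$.*

*(a) Under (F) and (H1), we have $|w_{n+1}|=O(|w_n|^{1+2s/N})$ for all $t$ outside an $\mathcal H^s$-null set.*

*(b) There are $\lambda\in(0,\lambda_1)$, a Lipschitz function $\psi$ and a set $E\subset(0,1]$ with $\mathcal H^s(E)>0$ with the following property. For $f=\lambda(u-\psi(x))^+$, hypothesis (H1) holds with $\alpha_0=0$ and a suitable $\beta_0$, and $(\alpha_n)$ has order at most $1+2s/N$ in the supremum norm, for every $t\in E$ and every admissible $A$. If $s=1$, then $E=(0,1]$.*

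**Proof.** By [4, 16], the Green function $\mathcal G$ of $-\Delta$ is bounded above and below by positive multiples of

$$|x-y|^{2-N}\min\{1,\ \delta(x)\delta(y)|x-y|^{-2}\}. \tag{19}$$

(a) Either $\delta(y)\le2\delta(x)$ or $\delta(y)\le2|x-y|$. In both cases (19) gives
$$\mathcal G(x,y)e(y)\le Ce(x)|x-y|^{2-N}.$$
We have $\Phi(t)=\phi_te$, where $\phi_t=(\partial f_1+\partial f_2)(\cdot,u_t)$ is uniformly bounded and increasing in $t$. Put $\vartheta_n=\phi_{t+\rho_n}-\phi_{t-\rho_n}$. Applying (9) to the curve $\phi_t$ in $L^1$, with $q=1$, we get $\|\vartheta_n\|_1=O(\rho_n^s)$ outside an $\mathcal H^s$-null set of loads. Splitting the integral at $|x-y|=\|\vartheta_n\|_1^{1/N}$ gives
$$\big((-\Delta)^{-1}\omega_n\big)(x)\le Ce(x)\int_\Omega|x-y|^{2-N}\vartheta_n(y)\,dy\le C'e(x)\|\vartheta_n\|_1^{2/N}.$$
On nonnegative functions,
$$\Gamma(u_t,u_t)^{-1}\le(-\Delta-\lambda)^{-1}=\big(1+\lambda(-\Delta-\lambda)^{-1}\big)(-\Delta)^{-1}.$$
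Also $(-\Delta-\lambda)^{-1}e\le Ce$. So (7) yields $\rho_{n+1}=O(\rho_n^{1+2s/N})$.

(b) In Lemma 2.2 take $\Sigma=\Omega$, $L=-\Delta$, $Ju=u$ and $Sy=\lambda y$, where $\lambda=1/(3\|e_0\|_\infty)$. Then $\|G\|=1/3$, and hence $\lambda\le\lambda_1/3$.

For a cube $K$, let $cK$ be the concentric cube dilated by the factor $c$. Fix a closed cube $K_0\subset\Omega$ of side $l_0$. By (19), there is $\gamma>0$ such that every cube $K\subset K_0$ of side $l$ satisfies

$$G\big(e_0\mathbf 1_{K\setminus\frac12K}\big)\ge\gamma l^2\quad\text{on }K. \tag{20}$$

We use the tree described before Theorem 2.2, with $m_k=j_k^N$. Here $j_{k+1}$ is the least integer $j\ge2$ with $j^{N/s}\ge2\Lambda/(\gamma l_k^2)$, and $l_{k+1}=l_k/(4j_{k+1})$. Thus $m_k\to\infty$ and

$$l_k=l_04^{-k}M_k^{-1/N},\qquad2\Lambda r_{k+1}\le\gamma l_k^2r_k,\qquad M_{k+1}\le C\,16^kM_k^{1+2s/N}. \tag{21}$$

Attach $K_0$ to the root. Given the cube $K_I$ of an interval of level $k$, divide $\frac12K_I$ into $m_{k+1}$ equal cubes, and attach their dilates by the factor $\frac12$ to the children of $I$. The cubes of level $k$ have side $l_k$, and their doubles have disjoint interiors.

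For $I$ of level $k\ge1$, choose $\eta_I:\mathbb R^N\to[0,1]$ equal to $1$ on $K_I$ and to $0$ outside $2K_I$, with Lipschitz constant at most $2/l_k$. Put
$$\tau=\sum_{I\text{ of level}\ge1}(\tau_I-\tau_{I'})\eta_I.$$
The partial sums over levels take values in $[0,1]$, and $\tau=\tau_I$ on $K_I\setminus\frac12K_I$. The sum of the terms of level $k+1$ is bounded by $2r_k$. By (21) and $N\ge3$, its Lipschitz constant is at most
$$4r_k/l_{k+1}\le C^{k+1}M_k^{-1+(1+2/N)/N}\le C^{k+1}M_k^{-4/9}.$$
These bounds are summable because $m_k\to\infty$. So $\tau$ is Lipschitz.

Let $\psi(x)=u_{\tau(x)}(x)$ be given by Lemma 2.2. The functions $u_t$ are bounded in $C^1(\overline\Omega)$, and by (13) they are Lipschitz in $t$ in the supremum norm. Hence $\psi$ is Lipschitz.

Let $t\in E=E_s\setminus\{0\}$. Choose $k_0$ such that $2r_{k_0}\le t$ and $2\Lambda r_{k_0}\le te_0$ on $K_0$. If $k\ge k_0$ and $\varepsilon_n\ge2\Lambda r_k$ on $K_{I_k}$, then (12), (14), (20) and (21) give
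$$\varepsilon_{n+1}\ge\gamma l_k^2r_k\ge2\Lambda r_{k+1}\quad\text{on }K_{I_k}\supset K_{I_{k+1}}.$$
By induction, $\|u_t-\alpha_n\|_\infty\ge2\Lambda r_{k_0+n}$ for all $n$. By (21), $\log(1/r_k)=O((1+2s/N)^k)$, which completes the proof. □

In dimension one, the quadratic order sought in [1] does hold for almost every load.

**Corollary 2.1** *Let $\Omega$ be a bounded interval, and assume (F) and (H1). For almost every $t$, the iteration (4) for problem (18) satisfies $\|w_{n+1}\|=O(\|w_n\|^2)$ in $W^{2,1}(\Omega)$.*

**Proof.** Since $W^{2,1}(\Omega)\subset C^1(\overline\Omega)$, hypotheses (H1)–(H4) also hold with $p=1$. Apply Theorem 2.1 with $Z=L^1$ and $q=s=1$. □
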